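# A Short Proof of the Small-Sample Theorem for A/B Testing with Fat Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much a small experiment is worth depends on how likely an idea is to be an outlier. Azevedo, Deng, Montiel Olea, Rao, and Weyl made this precise for normal noise and a prior with a finite negative mean and regularly varying density tails with coefficient $\alpha>1$. They found asymptotic formulas for the optimal implementation threshold and for the marginal product of data as the sample size goes to zero. The marginal product at zero is infinite if $\alpha<3$ and vanishes if $\alpha>3$. This paper gives a short, self-contained proof of their full theorem. The proof cuts an expectation at one point and applies dominated convergence on each side. It needs the tail condition only on the right, and it uses neither smoothness of the prior nor a lower bound on the slowly varying factor.

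## 1 Introduction

A firm that screens ideas with A/B tests must choose between a few precise experiments and many noisy ones. The choice turns on the value of the first few observations. A classical view holds that this value is negligible, because weak evidence rarely changes a decision.[^1] Azevedo, Deng, Montiel Olea, Rao, and Weyl (2019), henceforth ADMRW, showed that fat tails can overturn this view. Suppose that noise is normal, that mean quality is finite and negative, and that the density of quality has regularly varying tails with coefficient $\alpha>1$. Their main theorem gives an asymptotic formula for the marginal product of data at a small sample size $n$, and the formula is of order $n^{(\alpha-3)/2+o(1)}$.[^2]

This paper gives a simpler proof of that theorem. The original argument splits an integral into five regions and controls them through eight claims. The argument here splits it into two. Below the cut, the likelihood ratio is bounded by a constant. Above the cut, the prior density changes at most exponentially in the standardized noise. Dominated convergence handles both sides, and the whole theorem follows from the resulting two-term expansion.

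The theorem, the envelope formula for the marginal product, and the insight that only typical ideas and outliers near the threshold matter are all due to ADMRW. My contribution is the short route from that insight to the theorem.[^3]

Section 2 describes the model. Section 3 states the theorem, explains the proof, and compares it with the original. Section 4 treats the case $\alpha=3$ and ADMRW's companion theorem for large samples. The Appendix contains complete proofs, which rely on no result of ADMRW and include the one fact about regular variation that is needed.

[^1]: See Radner and Stiglitz (1984), Chade and Schlee (2002), and De Lara and Gilotte (2007). Whitmeyer (2024) shows how the conclusion depends on the way information is measured.

[^2]: This is Theorem 2 in the version of August 9, 2019, to which all numbering and comparisons refer. Theirs is the only earlier proof that I know of. In later work on the same model, Azevedo et al. (2023) derive exact formulas for Gaussian priors, and Sudijono et al. (2024) study threshold rules and optimal allocations for general priors.

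[^3]: The ingredients have precedents. Expansions with one Gaussian term and one outlier term are familiar from large deviations of heavy-tailed sums; see Berger et al. (2023). Johnstone and Silverman (2004) study normal observations under priors whose density ratios obey an exponential bound. To obtain such a bound here, I combine Potter's inequality (Bingham et al., 1987, Theorem 1.5.6) with the classical inequality between the geometric and logarithmic means (see Carlson, 1972).

## 2 The A/B Testing Problem

### 2.1 Model

The theorem concerns a single idea in ADMRW's model. Its *quality* is a random variable $\Delta$ with finite mean $M$. An experiment with $n>0$ users, where $n$ is real, produces the *signal*

$$\hat\Delta=\Delta+\frac{\sigma}{\sqrt n}\,Z .$$

Here $\sigma>0$ is known, and $Z$ is standard normal and independent of $\Delta$.

A risk-neutral firm implements the idea when the posterior mean $P(\hat\delta,n)=\mathbb E[\Delta\mid\hat\Delta=\hat\delta]$ is positive. The *production function* measures what the experiment adds to its expected payoff:

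$$f(n)=\mathbb E\big[P(\hat\Delta,n)^+\big]-M^+,\qquad f(0)=0 .$$

The derivative $f'(n)$ is the *marginal product* of data.

### 2.2 Assumptions and Notation

Write $a\sim b$ if $a/b\to1$. A positive function $c$ is *slowly varying* if $c(\lambda\delta)/c(\delta)\to1$ as $\delta\to+\infty$, for each $\lambda>0$.

**Assumption 1.** The mean $M$ is finite and negative. On some half-line $(\delta_0,\infty)$, the distribution of $\Delta$ has a density $g$ with

$$g(\delta)\sim\alpha\,c(\delta)\,\delta^{-(\alpha+1)}\qquad\text{as }\delta\to+\infty,$$

where $\alpha>1$ and $c$ is slowly varying.

ADMRW's hypotheses imply Assumption 1. They additionally require a smooth density that is positive at zero and has bounded derivatives, a left tail with the same coefficient, a positive lower bound on $c$ in the tails, and $\alpha\neq3$.

The *threshold signal* $\delta^*(n)$ is the solution of $P(\delta^*(n),n)=0$. Lemma A.1 shows that it exists and is unique whenever $\Delta$ takes both signs with positive probability, as it does under Assumption 1. The standard error is $s=\sigma/\sqrt n$, and the *threshold t-statistic* is $t^*(n)=\delta^*(n)/s$. The standard normal density and distribution function are $\phi$ and $\Phi$.

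## 3 Theoretical Results

### 3.1 Main Result: The Value of a Small Experiment

**Theorem 1** (Small Samples; ADMRW's Theorem 2)**.** *Under Assumption 1, the following hold as $n\to0$.*

1. *The threshold satisfies*
$$t^*(n)\sim\sqrt{2(\alpha-1)\log\frac{\sigma}{\sqrt n}} .$$

2. *The marginal product satisfies*
$$f'(n)\sim\frac12\,\alpha\,c(\delta^*(n))\,\big(\sigma t^*(n)\big)^{-(\alpha-1)}\,n^{\frac{\alpha-3}{2}} .$$

3. *If $\alpha<3$, then $f'(0)=\infty$.*

4. *If $\alpha>3$, then $f'(0)=0$.*

*In parts 3 and 4, $f'(0)$ may be read either as the limit of $f'(n)$ or as the right derivative of $f$ at zero.*

The idea of the proof is to ask which qualities can explain a large t-statistic $t$. Let $u=\delta/s$ be quality measured in standard errors, so that the likelihood is $\phi(u-t)$. Cut the line at $ut=1$. Each side has its own elementary inequality:

$$
ut\le1\ \Longrightarrow\ \frac{\phi(u-t)}{\phi(t)}\le e,
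\qquad\qquad
ut>1\ \Longrightarrow\ \Big|\log\frac ut\Big|\le|u-t| .
$$

The first inequality lets us replace the likelihood by its value at zero quality. This side accounts for ordinary ideas with lucky draws. The second, combined with regular variation, lets us replace the prior density by its value at the signal $x=st$. This side accounts for true outliers. When $t\to\infty$ and $t/s\to0$, the numerator of the posterior mean is therefore

$$
\underbrace{(M+o(1))\,\phi(t)}_{\text{lucky draws}}\ +\ \underbrace{(1+o(1))\,s\,x\,g(x)}_{\text{outliers}} .
$$

At $t=\sqrt{2a\log s}$, the first term is negative and of order $s^{-a}$. The second is positive and equals $s^{-(\alpha-1)+o(1)}$. The sign changes at $a=\alpha-1$, which is part 1.

The marginal product is proportional to the same expectation with one more factor of $\Delta$. At the threshold the two terms above balance, and the extra factor makes the outliers dominate. This gives part 2, from which parts 3 and 4 follow.

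### 3.2 Comparison with the Original Proof

ADMRW's five regions depend on two tuning parameters linked by an inequality. Their estimates use Laplace's method, Karamata's integral theorem, and the uniform convergence theorem for regularly varying functions. The present proof has no tuning parameters. Of those three tools it keeps only the last, in the form of Lemma A.2. Two changes account for the savings.

First, the integrand is dominated pointwise on each side of one cut. ADMRW's central region ends at $(s/t)^\gamma$ with $\gamma<1$, and their outlier region begins at $(1-\epsilon)st$. The gap between them and the two outer tails need separate estimates (their Claims 6–8). The two inequalities above meet exactly at $s/t$, so no region is left over.

Second, the expansion is proved for a general $t$, and not only at the unknown threshold. The threshold can then be located by checking signs at explicit points. This removes the preliminary arguments that it diverges and that it does not diverge too fast (their Claims 1 and 3).

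## 4 Additional Results

### 4.1 The Boundary Case

Parts 1 and 2 of Theorem 1 include $\alpha=3$. In this case the slowly varying factor decides the outcome.

**Corollary 1** (Tail Coefficient Three)**.** *Suppose that Assumption 1 holds with $\alpha=3$, and that $c(\delta)/\log\delta\to\lambda\in[0,\infty]$ as $\delta\to\infty$. Then $f'(0)=3\lambda/(8\sigma^2)$.*

For example, a Student $t$ prior with three degrees of freedom and a negative mean has $f'(0)=0$.

### 4.2 Large Experiments

Checking signs at explicit points also gives a brief proof of ADMRW's theorem for large samples.

**Theorem 2** (Large Samples; ADMRW's Theorem 1)**.** *Suppose that $\Delta$ has a finite mean and a differentiable density $g$ on $\mathbb R$, with $g'$ bounded and $g(0)>0$. Then, as $n\to\infty$,*

$$t^*(n)=-\frac{\sigma}{\sqrt n}\left(\frac{g'(0)}{g(0)}+o(1)\right),\qquad f'(n)\sim\frac{g(0)\,\sigma^2}{2n^2}.$$

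## 5 Conclusion

Under Assumption 1, a striking result from a small experiment has two explanations: luck, or an outlier idea. One cut separates them, and dominated convergence evaluates each. The optimal threshold lies where their contributions to the posterior mean cancel. The marginal product of data is then determined by the outliers at that threshold.

## References

Azevedo, Eduardo M., Alex Deng, José Luis Montiel Olea, Justin Rao, and E. Glen Weyl, "A/B Testing with Fat Tails," working paper, August 9, 2019. Published in *Journal of Political Economy*, 2020, *128* (12).

Azevedo, Eduardo M., David Mao, José Luis Montiel Olea, and Amilcar Velez, "The A/B testing problem with Gaussian priors," *Journal of Economic Theory*, 2023, article 105646.

Berger, Quentin, Matthias Birkner, and Linglong Yuan, "Collective vs. individual behaviour for sums of i.i.d. random variables: appearance of the one-big-jump phenomenon," arXiv:2303.12505, 2023.

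Bingham, N. H., C. M. Goldie, and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

Carlson, B. C., "The logarithmic mean," *American Mathematical Monthly*, 1972, *79* (6), 615–618.

Chade, Hector and Edward Schlee, "Another look at the Radner–Stiglitz nonconcavity in the value of information," *Journal of Economic Theory*, 2002, *107* (2), 421–452.

De Lara, Michel and Laurent Gilotte, "A tight sufficient condition for Radner–Stiglitz nonconcavity in the value of information," *Journal of Economic Theory*, 2007, *137* (1), 696–708.

Johnstone, Iain M. and Bernard W. Silverman, "Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences," *Annals of Statistics*, 2004, *32* (4), 1594–1649.

Radner, Roy and Joseph E. Stiglitz, "A Nonconcavity in the Value of Information," in Marcel Boyer and Richard Kihlstrom, eds., *Bayesian Models in Economic Theory*, Elsevier, 1984, pp. 33–52.

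Sudijono, Timothy, Simon Ejdemyr, Apoorva Lal, and Martin Tingley, "Optimizing Returns from Experimentation Programs," arXiv:2412.05508, 2024.

Whitmeyer, Mark, "Call the Dentist! A (Con-)Cavity in the Value of Information," arXiv:2404.01190, 2024.

## A Proofs

### A.1 Notation

Recall that $s=\sigma/\sqrt n$. For $k=0,1,2$, define

$$J_k(n,t)=\mathbb E\big[\Delta^k\,\phi(\Delta/s-t)\big].$$

Each integrand, and each of its derivatives in $(n,t)$, is a polynomial in $\Delta$ times a Gaussian factor. These are bounded in $\Delta$, locally uniformly in $(n,t)\in(0,\infty)\times\mathbb R$. This justifies every differentiation under the expectation below.

### A.2 Basic Results

Both lemmas in this subsection are known, and are proved for completeness. The first is a form of ADMRW's Lemmas A.1 and A.2.

**Lemma A.1** (Threshold and Marginal Product)**.** *Suppose that $\Delta$ has a finite mean and takes both signs with positive probability. For each $n>0$, the threshold $t^*=t^*(n)$ exists and is unique, and $J_1(n,t)$ has the sign of $t-t^*$. Moreover,*

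$$f(n)=\mathbb E\big[\Delta\,\Phi(\Delta/s-t^*)\big]-M^+,\qquad f'(n)=\frac{J_2(n,t^*)}{2ns}. \tag{A.1}$$

*Proof.* By Bayes' rule, $P(st,n)=J_1/J_0$. This has the same sign as

$$J_1(n,t)/\phi(t)=\mathbb E\big[\Delta\,e^{t\Delta/s-\Delta^2/(2s^2)}\big].$$

The right side has $t$-derivative $J_2/(s\phi(t))>0$. It tends to $\pm\infty$ as $t\to\pm\infty$, by monotone convergence. It therefore has a unique zero $t^*(n)$, which is differentiable in $n$ by the implicit function theorem.

The firm implements when $\hat\Delta>st^*$. Hence $f(n)+M^+=V(n,t^*(n))$, where $V(n,t)=\mathbb E[\Delta\,\Phi(\Delta\sqrt n/\sigma-t)]$. We have $\partial_nV=J_2/(2ns)$, and $\partial_tV=-J_1$ vanishes at $t^*$. The chain rule gives the formula for $f'$. □

The second lemma is Potter's inequality, with the textbook proof (Bingham et al., 1987, Theorems 1.2.1 and 1.5.6). It is immediate when $c$ has a finite positive limit, as for Student $t$ and Pareto tails.

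**Lemma A.2** (Potter's Inequality)**.** *Under Assumption 1, for each $\epsilon>0$ there is an $X$ such that*

$$\left|\log\frac{g(y)}{g(x)}+(\alpha+1)\log\frac yx\right|\le\epsilon\left(1+\Big|\log\frac yx\Big|\right)\qquad\text{for all }x,y\ge X. \tag{A.2}$$

*In particular, $g(y)=y^{-(\alpha+1)+o(1)}$ as $y\to\infty$.*

*Proof.* For large $v$, let $\psi(v)=\log g(e^v)+(\alpha+1)v$. This function is measurable, and slow variation gives $\psi(v+w)-\psi(v)\to0$ as $v\to\infty$, for each $w$. By dominated convergence, the Lebesgue measure of

$$E_v=\{v+w:\ 0\le w\le2,\ |\psi(v+w)-\psi(v)|\le\epsilon/2\}$$

tends to $2$. So it exceeds $3/2$ for all $v$ from some $v_0$ on.

If $v_0\le v\le v'\le v+1$, then $E_v$ and $E_{v'}$ both lie in $[v,v+3]$ and must intersect. Hence $|\psi(v')-\psi(v)|\le\epsilon$. Any two points $\log x,\log y\ge v_0$ are joined by at most $1+|\log(y/x)|$ such steps, which proves (A.2). For the last statement, fix $x=X$, let $y\to\infty$, and note that $\epsilon$ is arbitrary. □

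### A.3 Proof of the Main Theorem

**Part 1: The Expansion**

**Lemma A.3** (Lucky Draws and Outliers)**.** *Let Assumption 1 hold and let $n\to0$. Let $t=t(n)$ satisfy $t\to\infty$ and $t/s\to0$, and put $x=st$. Then*

$$J_1(n,t)=(M+o(1))\,\phi(t)+(1+o(1))\,s\,x\,g(x), \tag{A.3}$$

$$J_2(n,t)=O(s/t)\,\phi(t)+(1+o(1))\,s\,x^2g(x). \tag{A.4}$$

*Proof.* Split each expectation at $\Delta=s/t$. Note that $s/t\to\infty$.

*Below the cut.* Write $\phi(\Delta/s-t)=\phi(t)L$, where $L=e^{t\Delta/s-\Delta^2/(2s^2)}$. For $v\le1$, both $e^v$ and $|v|e^v$ are at most $e$. Taking $v=t\Delta/s$ shows that

$$L\le e\quad\text{and}\quad|\Delta|L\le e\,s/t\qquad\text{on }\{\Delta\le s/t\}.$$

Since $L\to1$ pointwise, the first bound and dominated convergence give $\mathbb E[\Delta L;\,\Delta\le s/t]\to M$. The second bound gives $\mathbb E[\Delta^2L;\,\Delta\le s/t]\le e\,(s/t)\,\mathbb E|\Delta|$. These yield the first terms of (A.3) and (A.4).

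*Above the cut.* Let $h(\delta)=\delta^kg(\delta)$ with $k\in\{1,2\}$. Substitute $\delta=su$ and $u=t+z$. For small $n$,

$$\mathbb E\big[\Delta^k\phi(\Delta/s-t);\,\Delta>s/t\big]=s\,h(x)\int_{-\infty}^{\infty}\mathbf 1\{ut>1\}\,\frac{h(su)}{h(st)}\,\phi(z)\,dz. \tag{A.5}$$

It remains to show that the integral tends to $1$. On $\{ut>1\}$, both $su$ and $st$ exceed $s/t$, which diverges. Also $|k-1-\alpha|\le\alpha$. Thus, for each $\epsilon>0$ and all sufficiently small $n$, inequality (A.2) gives

$$\left|\log\frac{h(su)}{h(st)}\right|\le\epsilon+(\alpha+\epsilon)\Big|\log\frac ut\Big|\qquad\text{whenever }ut>1. \tag{A.6}$$

For fixed $z$ we have $ut\to\infty$ and $u/t\to1$. Since $\epsilon$ is arbitrary, the integrand in (A.5) tends to $\phi(z)$.

To dominate it, apply $|w|\le2|\sinh(w/2)|$ to $w=\log(u/t)$:

$$\Big|\log\frac ut\Big|\le\frac{|u-t|}{\sqrt{ut}}\le|z|\qquad\text{whenever }ut>1 .$$

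By (A.6) with $\epsilon=1$, the integrand is at most $e^{1+(\alpha+1)|z|}\phi(z)$, which is integrable. Dominated convergence shows that the integral tends to $1$. □

**Part 2: The Threshold**

Fix $a>0$ and take $t=\sqrt{2a\log s}$. Then $x=s^{1+o(1)}$, so Lemma A.2 gives $s\,x\,g(x)=s^{-(\alpha-1)+o(1)}$. By (A.3),

$$J_1(n,t)=\frac{M+o(1)}{\sqrt{2\pi}}\,s^{-a}+s^{-(\alpha-1)+o(1)} .$$

For small $n$, this is negative if $a<\alpha-1$ and positive if $a>\alpha-1$. By Lemma A.1, whenever $0<a<\alpha-1<b$, we eventually have

$$\sqrt{2a\log s}<t^*(n)<\sqrt{2b\log s}.$$

This proves statement 1.

**Part 3: The Marginal Product**

By statement 1, Lemma A.3 applies with $t=t^*(n)$ and $x=\delta^*(n)$. Since $J_1(n,t)=0$ and $M\neq0$, equation (A.3) gives $\phi(t)=O(s\,x\,g(x))$. Because $s/t=x/t^2=o(x)$, the first term of (A.4) is negligible relative to the second. By (A.1),

$$f'(n)\sim\frac{x^2g(x)}{2n}\sim\frac{\alpha\,c(x)\,x^{-(\alpha-1)}}{2n}. \tag{A.7}$$

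Substituting $x=\sigma t^*(n)/\sqrt n$ in the power of $x$ proves statement 2.

**Part 4: Completing the Proof**

Statement 1 gives $\delta^*(n)=n^{-1/2+o(1)}$. So (A.7) and Lemma A.2 give $f'(n)=n^{(\alpha-3)/2+o(1)}$. This tends to $\infty$ if $\alpha<3$, and to $0$ if $\alpha>3$.

Finally, since $t^*(n)\to\infty$, dominated convergence in (A.1) gives $f(n)\to0=f(0)$. By the mean value theorem, $f(n)/n$ has the same limit as $f'(n)$ whenever the latter has one. This proves statements 3 and 4 under both readings. □

### A.4 Additional Proofs

*Proof of Corollary 1.* With $\alpha=3$, statement 1 gives $t^*(n)^2\sim4\log s\sim4\log\delta^*(n)$. Statement 2 then becomes

$$f'(n)\sim\frac{3\,c(\delta^*(n))}{8\sigma^2\log\delta^*(n)},$$

which tends to $3\lambda/(8\sigma^2)$. The right derivative at zero has the same value, by Part 4. □

*Proof of Theorem 2.* Lemma A.1 applies because $g$ is continuous and $g(0)>0$. Now $s\to0$. A change of variables gives

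$$J_k(n,t)=s^{k+1}\,\mathbb E\big[(t+Z)^k\,g(s(t+Z))\big].$$

Write $g(y)=g(0)+y\,(g'(0)+\rho(y))$, where $\rho$ is bounded and $\rho(y)\to0$ as $y\to0$. For any $t=t(n)\to0$, dominated convergence gives

$$J_1(n,t)=s^2\big(t\,g(0)+s\,g'(0)+o(s)\big),\qquad J_2(n,t)\sim s^3g(0).$$

At $t=as$, the sign of $J_1$ is eventually that of $a\,g(0)+g'(0)$, provided this number is nonzero. Lemma A.1 therefore gives $t^*(n)/s\to-g'(0)/g(0)$. In particular $t^*(n)\to0$, so (A.1) gives $f'(n)\sim g(0)s^2/(2n)=g(0)\sigma^2/(2n^2)$. □
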